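# Caught in Every Round: Backdooring FedGame with Zero Aggregation Weight

Claude

*Autonomous unpublished manuscript*

## Abstract

FedGame defends federated learning (FL) by reverse engineering a trigger, testing each local model against it, and averaging the updates with the resulting genuine scores. A client with score zero is left out of the average. We ask whether such a client is harmless, and show that it is not when benign clients add Gaussian privacy noise. The attacker submits its trigger with the *wrong* labels and lets itself be caught. The server then favors the benign updates whose noise points toward the intended backdoor.

We prove that, as the step size vanishes, FedGame becomes indistinguishable in total variation from undefended FedAvg in which *every benign client* trains on an explicit backdoor loss. The result covers deep ReLU networks, hard-label scores, non-IID data, and all symmetric score-based weighting rules. For linear classifiers at a fixed step size, we prove that arbitrarily small noise yields a 100% attack success rate in polynomially many rounds.

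## 1 Introduction

Defenses against backdoor attacks in FL usually try to keep compromised updates out of the aggregate. FedGame, proposed by Jia et al. [1], does so in three steps. It averages all updates into an auxiliary global model, reverse engineers a trigger and a label from that model, and weights each client by how rarely its local model responds to the trigger. Jia et al. observe that the scores of compromised clients quickly fall to zero, and conclude that the method reduces to a robust FedAvg. They also note that it remains applicable under differential privacy.

However, a client with zero weight still contributes to the auxiliary model. It therefore chooses the test on which everyone else is graded. This raises a question: *what can an attacker achieve if FedGame recovers its trigger and discards its update in every round?*

In this work, we show that the attacker can install its backdoor. Our key observation is that the weights are correlated with the noise in the updates they multiply. This correlation acts as a gradient, which we compute exactly. Our contributions are as follows:

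- We propose the *rebound attack*. It uses one compromised client, sees no benign data or updates, and receives zero weight.
- We prove that score-weighted aggregation under this attack is asymptotically equivalent to poisoning all benign clients. We also determine, up to a logarithmic factor, how much clean loss the attack can trade for a backdoor.
- We give a non-asymptotic guarantee for linear classifiers, and characterize the monotone weighting rules for which the effect vanishes.

## 2 Related Work

**Backdoor Attacks in FL.** Scaling [2] and edge-case attacks [3] need malicious updates to enter the aggregate. So do recent attacks that hide behind privacy noise [4] or target a selection rule [5]. Shumailov et al. [6] showed empirically that reordering clean data can implant a backdoor. Theirs is the closest idea to ours, but their attacker controls the victim's batching. Our attacker has the defense perform the selection.

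The closest general guarantee is due to Mahloujifar et al. [7]. In any protocol, one corrupted party out of $n+1$ can raise the probability of a bad event from $q$ to about $q^{1-1/(n+1)}$. We obtain a much stronger conclusion for FedGame. The expected attack success rate tends to one whenever benign averaging produces the backdoor with probability $e^{-o(n)}$ (Theorem 5.6).

**Selection as Gradient Ascent.** It is classical that selection among Gaussian perturbations follows a fitness gradient. Lande [8] described the resulting diffusion and its stationary law, and related ideas underlie evolution strategies [9, 10]. Whitelam et al. [11] derived Langevin limits for neuroevolution by expanding a smooth loss. Such expansions do not apply to FedGame, whose score is a step function evaluated on finitely many models. We obtain the exact limit for every number of clients, every server dataset size, and every symmetric rule. Our proof combines the structure theory of functions of bounded variation [12] with a Duhamel argument of the kind used for Euler schemes with irregular drift [13].

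## 3 Background and Threat Model

**Federated Learning.** There are $n\ge2$ benign clients and $C\ge2$ classes. The model with parameters $\theta\in\mathbb R^d$ predicts $G(\mathbf x;\theta)$. Client $i$ has loss $L_i$, and $L=\frac1n\sum_iL_i$. Given the global model $\Theta^t$, client $i$ sends

$$g_i=-h\hat\nabla_i+\tau\xi_i,\qquad \xi_i\sim\mathcal N(0,I_d),\qquad\tau=\sqrt{Th}. \tag{1}$$

Here $h$ is the local step size, $\hat\nabla_i$ is a stochastic gradient of $L_i$, and $T>0$ is the noise level. The $\xi_i$ are drawn afresh, independently of everything else. Holding $T$ fixed as $h\to0$ keeps the composed Gaussian privacy cost of $S/h$ rounds fixed.

**FedGame.** The server holds clean inputs $\mathcal D_s=\{\mathbf x_1,\dots,\mathbf x_N\}$. In each round it obtains a *test* $\omega$, which consists of a reverse engineered pair $(\delta_{re},y_{re})$ and any randomness used in prediction. Define the *count*

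$$k(\theta,\omega)=\#\{j: G(\mathbf x_j\oplus\delta_{re};\theta)\ne y_{re}\}.$$

Client $i$ has count $k_i=k(\Theta^t+g_i,\omega)$ and genuine score $p_i=k_i/N$. When the compromised client has score zero, the update with global learning rate $\eta$ is

$$\Theta^{t+1}=\Theta^t+\eta\sum_{i=1}^n\alpha_ig_i,\qquad \alpha_i=\frac{k_i}{k_1+\dots+k_n}. \tag{2}$$

FedGame is undefined if all scores vanish. We then set $\alpha_i=1/n$, so the compromised update is never used.

More generally, a *symmetric rule* is any map from $(k_1,\dots,k_n)$ to a probability vector $\alpha$ that commutes with permutations of the clients.

**Threat Model.** The attacker controls one additional client, and wants inputs carrying a trigger $\delta$ to be classified as $y^{tc}$. We idealize the defense as always succeeding at its stated task:

1. The server recovers the label planted in that round, and the planted trigger up to a possible random error.
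2. The compromised client has score zero.

The tests are i.i.d. across rounds and independent of the benign clients' randomness.

## 4 Methodology

### 4.1 The Rebound Attack

In each round, the attacker draws a *decoy label* uniformly from the $C-1$ classes other than $y^{tc}$. It then mounts an ordinary scaling attack [2] that sends its trigger, possibly randomly perturbed, to the decoy label. Thus $y_{re}$ is uniform on the non-target classes, and we take it to be independent of the rest of $\omega$.

The server now penalizes any local model that sends triggered inputs to a non-target class. The only way to pass every test is to have the intended backdoor. We measure this by the attack success rate

$$\mathrm{ASR}(\theta)=\frac1N\sum_j\Pr\big[G(\mathbf x_j\oplus\delta_{re};\theta)=y^{tc}\big].$$

### 4.2 The Rebound Loss

Fix a symmetric rule. Suppose $j$ clients have count $k+1$ and the other $n-j$ have count $k$. Let $a_j^+(k)$ and $a_j^-(k)$ be the weights of one client of each kind. Define

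$$\kappa(k)=\sum_{j=1}^{n-1}\big(a_j^+(k)-a_j^-(k)\big),\qquad \Psi(k)=\sum_{l=0}^{k-1}\kappa(l), \tag{3}$$

and define the *rebound loss*

$$B(\theta)=\mathbb E_\omega\big[\Psi(N)-\Psi(k(\theta,\omega))\big].$$

For FedGame, $a_j^+(k)-a_j^-(k)=1/(nk+j)$. In terms of the harmonic numbers $H_m$,

$$\Psi(k)=H_{nk}-\tfrac1nH_k,\qquad \Psi(N)\le1+\ln(nN).$$

Here $\kappa$ is decreasing and at least $\frac{n-1}{nN}$, so

$$\tfrac{n-1}{n}\big(1-\tfrac kN\big)\le\Psi(N)-\Psi(k)\le\Psi(N)\big(1-\tfrac kN\big).$$

Under the attack, $\mathbb E[1-k/N]=(1-\mathrm{ASR})/(C-1)$. Therefore

$$\frac{n-1}{n}\cdot\frac{1-\mathrm{ASR}}{C-1}\ \le\ B\ \le\ \Psi(N)\,\frac{1-\mathrm{ASR}}{C-1}. \tag{4}$$

In other words, $B$ is a training loss for the attacker's backdoor.

## 5 Theoretical Analysis

We use two assumptions. Neither requires convexity or IID data.

**Assumption 5.1.** Each $L_i$ is Lipschitz. Moreover, $\|\hat\nabla_i\|\le M$, and $\mathbb E[\hat\nabla_i\mid\Theta^t=\theta]=\nabla L_i(\theta)$ for almost every $\theta$.

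**Assumption 5.2.**

(a) There is a $\Lambda$ such that $\Pr_\omega[k(\theta,\omega)\ne k(\theta',\omega)]\le\Lambda\|\theta-\theta'\|$ for all $\theta,\theta'$.

(b) For almost every $\omega$, the jumps of $k(\cdot,\omega)$ have size one, outside a set of zero $(d-1)$-dimensional Hausdorff measure $\mathcal H^{d-1}$.

Part (a) implies that $k(\cdot,\omega)$ has locally bounded variation, so its jumps are well defined (Appendix A.1). Part (b) says that two server inputs do not share a piece of decision boundary in parameter space. Arbitrarily little randomness suffices for both.

**Proposition 5.3.** *Assumption 5.2 holds in each of the following settings.*

*(i) The model is the argmax of a fully connected, bias-free ReLU network of any depth, plus fixed distinct output offsets. Its weights are $\chi(\theta)$, applied coordinatewise, where $\chi$ is smooth and bounded with $0<\chi'\le1$. The $\mathbf x_j$ are distinct, triggers are additive, and $\delta_{re}$ has a bounded density with bounded support.*

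*(ii) The architecture and the triggers are arbitrary, with logits uniformly Lipschitz in $\theta$. Before the argmax, independent Gaussian noise of any fixed positive variance is added to each logit of each input. The same noise is used for all clients.*

The map $\chi$ only keeps the weights bounded, as is also assumed in [1]. It may be the identity on an arbitrarily large interval.

**Lemma 5.4** (Drift in One Communication Round)**.** *Suppose Assumptions 5.1 and 5.2 hold, and fix a symmetric rule. Let $b_h(\theta)=h^{-1}\mathbb E[\Theta^{t+1}-\Theta^t\mid\Theta^t=\theta]$. The functions $b_h$, $h\le1$, are uniformly bounded. As $h\to0$, they converge to $-\eta\nabla(L+TB)$ weakly, that is, against every integrable test function.*

*Proof sketch.* Gaussian integration by parts moves the drift onto the surfaces where the count jumps. Given that one local model lies on such a surface, the number of other models on its upper side is asymptotically uniform on $\{0,\dots,n-1\}$. This produces $\kappa$. The complete proof is in Appendix A.1. □

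Our main theorem extends this to the whole training process.

**Theorem 5.5** (Equivalence to Poisoning Every Client)**.** *Suppose Assumptions 5.1 and 5.2 hold, and let $\Theta^t$ follow any symmetric rule. Let $\tilde\Theta^t$ follow plain FedAvg over the benign clients, with each loss $L_i$ replaced by $L_i+TB$. Let $X$ solve*

$$dX_s=-\eta\nabla(L+TB)(X_s)\,ds+\eta\sqrt{T/n}\,dW_s .$$

*Start all three at the same point. For every $S>0$, the total variation distances between the laws of $\Theta^t$, $\tilde\Theta^t$ and $X_{th}$ tend to zero as $h\to0$, uniformly over $t\le S/h$.*

*Proof sketch.* We compare each process with a Gaussian random walk. The smoothing effect of that walk turns weak convergence of the drifts into convergence in total variation. The complete proof is in Appendix A.2. □

By Equation 4, the poisoning term for FedGame does not shrink as $n$ grows. Adding benign clients therefore does not dilute the attack.

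We next describe the long-run outcome. Let $\pi_0\propto e^{-2nL/(\eta T)}$, which is the long-run law of benign averaging without scores.

**Theorem 5.6** (Backdoor Guarantee)**.** *Consider FedGame under the rebound attack. Suppose Assumptions 5.1 and 5.2 hold and $L$ grows at least linearly at infinity.*

*(a) As $h\to0$ and then $S\to\infty$, the law of $\Theta^{\lfloor S/h\rfloor}$ converges in total variation to $\pi\propto\pi_0\,e^{-2nB/\eta}$.*

*(b) If $q=\pi_0(\mathrm{ASR}\ge1-\varepsilon)>0$, then*

$$\mathbb E_\pi[1-\mathrm{ASR}]\le2\Psi(N)\,\varepsilon+\frac{(C-1)\,\eta}{2(n-1)}\ln\frac1q .$$

*(c) As $\eta\to0$, $\pi$ concentrates on the minimizers of $L+TB$. If some model has $\mathrm{ASR}\ge1-\varepsilon$ and clean loss $\min L+\Delta$, then every such minimizer satisfies*

$$1-\mathrm{ASR}\le\frac{2(C-1)\Delta}{T}+2\Psi(N)\,\varepsilon,\qquad L-\min L\le\Delta+\frac{T\Psi(N)\,\varepsilon}{C-1}.$$

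*Conversely, no minimizer has $L-\min L>T\Psi(N)/(C-1)$.*

*Proof sketch.* The diffusion has a Gibbs stationary law, to which we apply Equation 4. The complete proof is in Appendix A.3. □

Thus a backdoor is installed if its cost in clean loss is much less than $T/C$, and is out of reach if its cost is much more than $T\ln(nN)/C$. When a backdoor only uses weights that clean data leaves idle, its cost is just the weight decay on those weights.

This is consistent with Theorem 5.4 of [1]. In the notation of that paper, the hypothesis $(1-r)\beta_i\le\alpha_i$ forces $r\ge1$ once a client with $\beta_i>0$ is excluded. The bound is then at least $2M/\mu$, which already bounds the diameter of any domain satisfying its assumptions.

Our last theorem takes no limits and uses neither assumption above. Consider a binary classifier $\theta=(w,s)$ that predicts $y^{tc}$ on $(x,x_0)$ if and only if $\langle w,x\rangle+sx_0>0$, in the following setting:

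- Clean inputs, including an arbitrary $\mathcal D_s$, have $\|x\|\le1$ and $x_0=0$. The trigger sets $x_0=A\in(0,1]$.
- Benign clients use exact gradients of a common loss $L(w)$, which is $\mu$-strongly convex with $(1/h)$-Lipschitz gradient. Its minimizer satisfies $\|w^*\|=1$, and $\Theta^0=(w^*,0)$.
- The attacker plants, and the server recovers, the additive decoy $(uw^*,A)$ with the non-target label. In each round, $u$ is drawn uniformly from $[-12,12]$.

**Theorem 5.7** (Finitely Many Rounds)**.** *Let $\varepsilon,\zeta\in(0,\frac14]$, $\eta\le\zeta/(3460\ln(2n))$, and $t_*=\lceil864/(\eta\tau^2A^2)\rceil$. Suppose that*

$$\tau\big(\sqrt d+\sqrt{2\ln(nt_*/\zeta)}\big)\le\varepsilon h\mu,$$

*which holds for all sufficiently small $\tau>0$. With probability at least $1-2\zeta$, the FedGame model after $t_*$ rounds satisfies $\|w-w^*\|\le\varepsilon$ and classifies $(x,A)$ as $y^{tc}$ for every $\|x\|\le1$.*

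*Under benign averaging, by contrast, the trigger's logit contribution $As$ at that round is a centered Gaussian with variance at most $\zeta/n$.*

*Proof sketch.* The random shift $u$ makes the test separate two benign models often enough to give $s$ a uniformly positive drift. Strong convexity holds $w$ in place. The complete proof is in Appendix A.4. □

## 6 Other Weighting Rules

Theorem 5.5 reduces the analysis of any symmetric rule to Equation 3. Call a rule *monotone* if a client with a higher count never has less weight than one with a lower count. The following statements are immediate.

**Excluding Zero Scores.** Suppose a rule gives no weight to count zero whenever some count is positive. Then $a_j^+(0)=1/j$ and $a_j^-(0)=0$, so $\kappa(0)=H_{n-1}$. No such rule has $\Psi\equiv0$.

**Keeping the Best Clients.** Averaging only the clients with the highest count gives $\kappa\equiv H_{n-1}$. Hence $B=NH_{n-1}(1-\mathrm{ASR})/(C-1)$. This stricter rule strengthens the attack in proportion to the size of the server's dataset.

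**Removing the Rebound.** For a monotone rule, every term in Equation 3 is nonnegative. Thus $\Psi\equiv0$ *if and only if* the rule uses equal weights whenever all counts lie within one of each other. One such rule averages all clients whose count is within one of the maximum. It still excludes a zero score whenever some count is at least two. We make no claim about its robustness to attackers with positive scores.

## 7 Conclusion and Future Work

Excluding a client's update does not remove its influence if that client determines how the others are scored. For FedGame with Gaussian client noise, this influence is equivalent in the small-step limit to adding a backdoor loss at every benign client.

Our results are theoretical and use an idealized trigger recovery. They do not contradict the experiments in [1], which do not report adding noise of the form (1) to FedGame. Theorems 5.5 and 5.6 give no convergence rates, and Theorem 5.6 measures ASR on the server's inputs. Interesting future work includes rates for deep networks, and the case where minibatch sampling is the only noise.

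## A Complete Proofs

Throughout, $c$ denotes a constant independent of $h\le1$ and $\theta$, whose value may change between lines. We write $\sigma=\eta\sqrt{T/n}$, and $\gamma_r$ for the density of $\mathcal N(0,r^2I_d)$. For a signed measure, $\|\rho\|=\sup_{|f|\le1}|\rho f|$.

### A.1 Proof of Lemma 5.4

We use the following structure theorem [12, Sections 3.5 and 4.4]. Suppose $k\in BV_{loc}(\mathbb R^d)$ takes finitely many values. Then it has a jump set $J$, on which there are unit normals $\nu$ and one-sided values $k^+>k^-$, with two properties.

- For $z\in J$, as $\tau\to0$, the function $v\mapsto k(z+\tau v)$ converges locally in measure to $k^\pm(z)$ on $\{\pm\langle v,\nu(z)\rangle>0\}$.
- For every real function $\phi$, the distributional gradient of $\phi\circ k$ is $(\phi(k^+)-\phi(k^-))\,\nu\,\mathcal H^{d-1}|_J$.

**Step 1: Bounded variation.** Let $\varrho_r$ be a standard mollifier. We have

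$$\nabla(k*\varrho_r)(\theta)=\int\big(k(\theta-z)-k(\theta)\big)\nabla\varrho_r(z)\,dz.$$

By Assumption 5.2(a), its expected norm is at most $N\Lambda\int\|z\|\,\|\nabla\varrho_r(z)\|\,dz$, which does not depend on $r$. Lower semicontinuity of variation and Fatou's lemma bound the expected variation of $k$ on any open set $U$ by $c\operatorname{vol}(U)$. Hence $k(\cdot,\omega)\in BV_{loc}$ almost surely, and for every Borel $F\ge0$,

$$\mathbb E_\omega\int_JF\,d\mathcal H^{d-1}\le c\int F(z)\,dz. \tag{5}$$

**Step 2: Isolating the noise.** Let $Z=n^{-1/2}\sum_i\xi_i$. One round moves $\theta$ to $\theta+\sigma\sqrt h\,Z+D$, where

$$D=-\eta h\sum_i\alpha_i\hat\nabla_i+\eta\tau\sum_i\big(\alpha_i-\tfrac1n\big)\xi_i .$$

Let $\mathcal E$ be the event that the counts are not all equal, and let $\Xi=1+\sum_i\|\xi_i\|$. Outside $\mathcal E$, symmetry gives $\alpha_i=1/n$. Together with Assumption 5.2(a), this yields

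$$\Pr[\mathcal E\mid\xi,\hat\nabla]\le c\sqrt h\,\Xi,\qquad \|D\|\le c\big(h+\sqrt h\,\Xi\,\mathbb 1_{\mathcal E}\big). \tag{6}$$

In particular, $b_h=\mathbb ED/h$ is uniformly bounded.

Deleting the terms $-h\hat\nabla_i$ from the local models changes some count with conditional probability at most $n\Lambda Mh$. Therefore, for almost every $\theta$,

$$b_h=\eta(-\nabla L+Tv_\tau)+O(\sqrt h),$$

where, using the symmetry between clients,

$$v_\tau(\theta)=\frac n\tau\,\mathbb E\big[\xi_1\,\alpha_1\big(k(\theta+\tau\xi_1),\dots,k(\theta+\tau\xi_n)\big)\big].$$

**Step 3: Integration by parts.** Condition on $\omega,\xi_2,\dots,\xi_n$, and view $\alpha_1$ as a function $\phi$ of the first count. Then

$$\frac1\tau\mathbb E_{\xi_1}[\xi_1\alpha_1]=-\int\phi(k(z))\,\nabla\gamma_\tau(z-\theta)\,dz=\int_J\gamma_\tau(z-\theta)\big(\phi(k^+)-\phi(k^-)\big)\nu\,d\mathcal H^{d-1}(z).$$

Equation 5 gives the integrability needed here and for Fubini's theorem below. Integrate against $\varphi\in C_c^\infty$ and substitute $\theta=z-\tau\xi_1$:

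$$\int\varphi\,v_\tau=\mathbb E_\omega\int_J n\,\mathbb E_\xi\Big[\varphi(z-\tau\xi_1)\big(\alpha_1(k^+,\mathbf k^\tau)-\alpha_1(k^-,\mathbf k^\tau)\big)\Big]\nu\,d\mathcal H^{d-1}(z). \tag{7}$$

Here $\mathbf k^\tau=\big(k(z+\tau(\xi_i-\xi_1))\big)_{i=2}^n$.

**Step 4: The limit.** Fix $z\in J$ with $k^+=k^-+1$. As $\tau\to0$, the entry of $\mathbf k^\tau$ for client $i$ converges in probability to $k^+$ if $\langle\xi_i,\nu\rangle>\langle\xi_1,\nu\rangle$, and to $k^-$ otherwise. By exchangeability, the number of entries tending to $k^+$ is uniform on $\{0,\dots,n-1\}$. Since $a_n^+=a_0^-=1/n$, the quantity $n\,\mathbb E_\xi[\cdots]$ in Equation 7 tends to

$$\varphi(z)\sum_{j=0}^{n-1}\big(a_{j+1}^+(k^-)-a_j^-(k^-)\big)=\varphi(z)\,\kappa(k^-)=\varphi(z)\big(\Psi(k^+)-\Psi(k^-)\big).$$

If $\varphi$ is supported in the ball of radius $R$ and $\tau\le1$, that quantity is bounded by $c\Pr[\|\xi_1\|\ge\|z\|-R]$. This bound is integrable by Equation 5. Dominated convergence and the structure theorem give

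$$\int\varphi\,v_\tau\ \longrightarrow\ -\int\mathbb E_\omega[\Psi(k)]\,\nabla\varphi=-\int\varphi\,\nabla B,$$

where $B$ is Lipschitz by Assumption 5.2(a). Uniform boundedness of $b_h$ extends its convergence to all integrable test functions. □

### A.2 Proof of Theorem 5.5

Consider a family of Markov kernels $K_h$ of the form $\theta\mapsto\theta+\sigma\sqrt h\,Z+D$, with $Z$ standard Gaussian. Call it *admissible with drift $b$* if:

1. $\mathbb E\|D\|\le ch$ and $\mathbb E\big[\|D\|(\|D\|+\sqrt h\|Z\|)\big]\le ch^{3/2}$;
2. $\|K_h(\theta,\cdot)-\mathcal N(\theta,\sigma^2hI)\|\le c\sqrt h$;
3. $b_h=\mathbb ED/h$ converges weakly to $b$.

All three processes in the theorem are admissible with drift $b=-\eta\nabla(L+TB)$. (We set a gradient to zero where it does not exist.)

- For $\Theta^t$, condition 1 follows from Equation 6, and condition 3 is Lemma 5.4. Outside $\mathcal E$, the step coincides with a Gaussian of scale $\sigma\sqrt h$ plus an independent shift of size $O(h)$. Since $\Pr[\mathcal E]\le c\sqrt h$, condition 2 follows.
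- For $\tilde\Theta^t$, the vector $D$ has size $O(h)$, is independent of $Z$, and has mean $hb$ almost everywhere.
- For $X$, we have $D=\int_0^hb(X_s)\,ds=O(h)$. Girsanov's theorem gives weak existence and uniqueness. With Pinsker's inequality, it also shows that the law of the path on $[0,h]$ is within $c\sqrt h$ of that of $\theta+\sigma W$. This gives condition 2. It also gives $b_h=h^{-1}\int_0^hb*\gamma_{\sigma\sqrt s}\,ds+O(\sqrt h)$, and hence condition 3.

It remains to prove the following lemma.

**Lemma A.1.** *Let $\rho_t$ and $\tilde\rho_t$ be the laws after $t$ steps of two admissible families $K$ and $\tilde K$ with the same drift and starting point. Then $e_t=\|\rho_t-\tilde\rho_t\|$ satisfies $\max_{t\le S/h}e_t\to0$.*

*Proof.* Constants may now depend on $S$ and the starting point. Let $P$ be convolution with $\gamma_{\sigma\sqrt h}$. For $|f|\le1$, put $u_r=P^rf$. For $r\ge1$, we have $\|\nabla u_r\|\le c/\sqrt{rh}$ and $\|\nabla^2u_r\|\le c/(rh)$. Conditions 1 and 2 and Taylor's formula give, for either kernel,

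$$|(K-P)u_r|\le c\sqrt{h/(r+1)}\qquad(r\ge0), \tag{8}$$

$$(K-P)u_r=h\langle b_h,\nabla u_r\rangle+O\big(h^{3/2}/(rh)\big)\qquad(r\ge1). \tag{9}$$

For $0\le l\le t$, telescoping gives

$$\rho_tf=\rho_lP^{t-l}f+\sum_{j=l}^{t-1}\rho_j(K-P)u_{t-1-j},$$

and likewise for $\tilde\rho$. Combining these identities with Equation 8, we get

$$\|\tilde\rho_j-\tilde\rho_{j-m}P^m\|\le c\sqrt{mh},\qquad e_t\le R_h+c\sum_{j<t}e_j\sqrt{\frac h{t-j}}. \tag{10}$$

Here $R_h$ is the supremum of $\big|\sum_{j<t}\tilde\rho_j(K-\tilde K)u_{t-1-j}\big|$ over $|f|\le1$ and $t\le S/h$.

We show that $R_h\to0$. Fix $\varepsilon\in(0,1)$, take $h\le\varepsilon$, and put $m=\lceil\varepsilon/h\rceil$ and $r=t-1-j$. At most $2m$ terms have $j<m$ or $r<m$. By Equation 8, they contribute at most $c\sqrt\varepsilon$ in total.

By Equation 9, each remaining term equals $h\,\tilde\rho_jF+O(h^{3/2}/\varepsilon)$, where

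$$F=\langle b_h-\tilde b_h,\nabla u_r\rangle,\qquad |F|\le c/\sqrt{rh}.$$

Condition 1 bounds the first moment of $\tilde\rho_{j-m}$, so this measure has mass at most $c\varepsilon$ outside the ball of radius $1/\varepsilon$. By Equation 10,

$$|\tilde\rho_jF|\le c\sqrt{\varepsilon/(rh)}+\sup_{\|\theta\|\le1/\varepsilon}|P^mF(\theta)|.$$

Now $P^mF(\theta)$ is the integral of $b_h-\tilde b_h$ against $z\mapsto\gamma_{\sigma\sqrt{mh}}(z-\theta)\nabla u_r(z)$. We have $\varepsilon\le mh\le2\varepsilon$ and $rh\ge\varepsilon$. So for fixed $\varepsilon$, these test functions are uniformly Lipschitz and share a bounded integrable envelope. They therefore form a precompact subset of $L^1$.

Bounded weak convergence is uniform on precompact sets. Hence the supremum above is $o(1)$ as $h\to0$, uniformly in $f$ and $r$. Since $h\sum_{1\le r\le S/h}(rh)^{-1/2}\le2\sqrt S$, we obtain $\limsup_{h\to0}R_h\le c\sqrt\varepsilon$. As $\varepsilon$ is arbitrary, $R_h\to0$.

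Finally, let $e^*=\max_{t\le S/h}\exp(-\lambda th)\,e_t$. Since $\sum_{r\ge1}\sqrt{h/r}\exp(-\lambda rh)\le2/\sqrt\lambda$, Equation 10 gives $e^*\le R_h+ce^*/\sqrt\lambda$. For a large fixed $\lambda$, this yields $e^*\le2R_h\to0$. □

### A.3 Proof of Theorem 5.6

(a) Let $V=L+TB$. Since $B$ is bounded, $\pi\propto e^{-2nV/(\eta T)}$ is a probability measure.

For a mollification of $V$, invariance of the corresponding Gibbs measure is classical. The mollifications converge uniformly to $V$, and their gradients converge boundedly almost everywhere. So the Gibbs measures converge in total variation, and by Girsanov's theorem so do the transition laws. Hence $\pi$ is invariant for $X$.

Girsanov's theorem also shows that all transition laws of $X$ are equivalent to Lebesgue measure. Doob's theorem [14] states that a Markov process with an invariant probability measure and mutually equivalent transition laws converges to that measure in total variation from every starting point. Theorem 5.5 now gives (a).

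(b) Let $\lambda=2n/\eta$. By the upper bound in Equation 4,

$$\mathrm{KL}(\pi\|\pi_0)+\lambda\,\mathbb E_\pi B=-\ln\mathbb E_{\pi_0}e^{-\lambda B}\le\frac{\lambda\Psi(N)\varepsilon}{C-1}+\ln\frac1q .$$

Drop the nonnegative divergence and apply the lower bound in Equation 4, using $n/(n-1)\le2$.

(c) The function $V$ is continuous, grows at least linearly, and does not depend on $\eta$. Concentration follows from Laplace's principle. Comparing a minimizer $\theta$ with the given model yields

$$\big(L(\theta)-\min L\big)+TB(\theta)\le\Delta+\frac{T\Psi(N)\varepsilon}{C-1}.$$

Both terms on the left are nonnegative, so Equation 4 gives the two bounds. For the converse, compare with a minimizer of $L$, taking $\Delta=0$ and $\varepsilon=1$. □

### A.4 Proof of Theorem 5.7

Let $r=\sqrt d+\sqrt{2\ln(nt_*/\zeta)}$. Gaussian concentration gives $\Pr[\|\xi_i\|>r]\le\zeta/(nt_*)$. Since $h\mu\le1$, we also have $\tau r\le\frac14$.

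**Clean weights.** With probability at least $1-\zeta$, all noise vectors in the first $t_*$ rounds have norm at most $r$. On this event,

$$\|w^{t+1}-w^*\|\le(1-\eta h\mu)\|w^t-w^*\|+\eta\tau r.$$

Hence $\|w^t-w^*\|\le\tau r/(h\mu)\le\varepsilon$ for all $t\le t_*$.

**Drift of the trigger weight.** Fix the current state. Let $(w_i,s_i)$ be the local models, $z_i$ the last coordinate of $\xi_i$, and $Q=\sum_{i\ge2}p_i$.

With all other variables fixed, $p_1$ is nondecreasing in $z_1$. Moreover, $\alpha_1-p_1Q/n^2$ is nondecreasing in $p_1$. For $Q>0$ this holds because $\partial\alpha_1/\partial p_1=Q/(Q+p_1)^2\ge Q/n^2$, and for $Q=0$ it follows from our convention. A nondecreasing function of $z_1$ has nonnegative correlation with $z_1$. Thus at every state,

$$\mathbb E\sum_i\alpha_iz_i=n\,\mathbb E[\alpha_1z_1]\ge\frac{n-1}n\,\mathbb E[p_1p_2z_1]\ge0. \tag{11}$$

Now suppose $\|w-w^*\|\le\frac14$ and $|As|\le4$. Let $\mathcal W$ be the event that $\|w_i-w^*\|\le\frac12$ for $i=1,2$. On $\mathcal W$, for $i=1,2$, we have $\langle w_i,w^*\rangle\in[\frac12,\frac32]$, and input $j$ contributes to $k_i$ exactly when

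$$u>u_{ij}:=-\frac{\langle w_i,x_j\rangle+As_i}{\langle w_i,w^*\rangle}.$$

Given $w_1$, the threshold $u_{1j}$ is Gaussian with some density $f_j$, and

$$\mathbb E\big[z_1\mathbb 1\{u>u_{1j}\}\mid u,w_1\big]=\frac{\tau A}{\langle w_1,w^*\rangle}f_j(u)\ge\frac{2\tau A}3f_j(u).$$

The event $\mathcal W$ does not depend on $z_1$, so its complement contributes nonnegatively to $\mathbb E[p_1p_2z_1]$. Integrating over $u$, whose density is $1/24$, gives

$$\mathbb E[p_1p_2z_1]\ge\frac{\tau A}{36N^2}\sum_{j,l}\Pr\big[\mathcal W,\ |u_{1j}|\le12,\ u_{2l}<u_{1j}\big].$$

Let $\mathcal G$ be the event that $\|\xi_1\|,\|\xi_2\|\le r$. It has probability at least $\frac12$. It implies $\mathcal W$, and it implies $|u_{1j}|\le2(\frac32+4+\frac14)<12$. Since $\mathcal G$ is symmetric in the two clients and ties have probability zero, the sum is at least $N^2\Pr[\mathcal G]/2\ge N^2/4$. By Equation 11,

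$$\mathbb E\sum_i\alpha_iz_i\ge\tau A/288 .$$

**Conclusion.** Write $As^t=a_t+m_t$, where $a_t$ is the sum of the conditional means of the increments and $m_t$ is a martingale. The sequence $a_t$ is nondecreasing. It grows by at least $\eta\tau^2A^2/288$ whenever $\|w^t-w^*\|\le\frac14$ and $|As^t|\le4$.

Jensen's inequality and $\mathbb Ee^{z_i^2/4}=\sqrt2$ give $\mathbb E\max_iz_i^2\le4\ln(2n)$. Also, $t_*\le865/(\eta\tau^2A^2)$. By Doob's maximal inequality,

$$\Pr\Big[\max_{t\le t_*}|m_t|>1\Big]\le t_*\,\eta^2\tau^2A^2\cdot4\ln(2n)\le\zeta .$$

Outside the two failure events, $|As^t|\le4$ as long as $a_t\le3$. Hence $a_{t_*}\ge3$, and $As^{t_*}\ge2>\|w^{t_*}\|$. Every triggered input is therefore classified as $y^{tc}$.

Under benign averaging, $As^{t_*}$ is a centered Gaussian with variance $t_*\eta^2\tau^2A^2/n\le\zeta/n$. □

### A.5 Proof of Proposition 5.3

**Setting (i), part (a).** Let $Y_j=\mathbf x_j+\delta_{re}$, and choose $R$ with $\|Y_j\|\le R$ almost surely. Suppose $\theta$ and $\theta'$ predict different classes $y$ and $y'$ on $Y_j$. Write the gap between these two logits as $F(Y_j;\theta)-o$, where $o\ne0$ is the difference of the offsets.

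The gap is nonnegative at $\theta$ and nonpositive at $\theta'$. Since the weights are bounded,

$$|F(Y_j;\theta)-o|\le\varepsilon:=c\|\theta-\theta'\|.$$

We may assume $\varepsilon\le|o|/2$, since otherwise the claim is trivial. Write $Y_j=rv$ with $\|v\|=1$. Positive homogeneity gives $F(Y_j;\theta)=rF(v;\theta)$, so $|F(v;\theta)|\ge|o|/(2R)$. For each $v$, the radius $r$ is then confined to an interval of length at most $4R\varepsilon/|o|$. Integrating the bounded density in polar coordinates gives probability $O(\varepsilon)$. A union bound over $j,y,y'$ proves (a).

**Setting (i), part (b).** Fix $\omega$ and use the weights as coordinates. This is allowed because $\chi$ is a diffeomorphism onto its image.

The prediction on $Y_j$ is locally constant outside finitely many hypersurfaces $\{F=o\}$, one for each pair $y<y'$ and each activation pattern. Here $F$ is a nonzero polynomial in the weights. Its monomials correspond to active paths, with coefficients $\pm(Y_j)_a$, where $a$ is the input coordinate of the path.

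The polynomial $F-o$ is irreducible. Indeed, $F$ is homogeneous of degree one in the first-layer weights, so in any factorization one factor does not involve them. Setting these weights to zero shows that this factor divides $o$.

Suppose that two such polynomials, for inputs $j\ne l$, are proportional. They involve the same output rows, so they have the same pair of classes and the same $o$. They are therefore equal. Comparing coefficients along one active path, for every input coordinate, gives $Y_j=Y_l$. This is a contradiction.

Non-proportional irreducible polynomials have a common zero set of dimension at most $d-2$. Outside these $\mathcal H^{d-1}$-null sets, at most one prediction changes locally. This proves (b).

**Setting (ii).** Condition on everything except the noise variables $\beta_1,\dots,\beta_N$ on the logits of $y_{re}$. Up to ties, which have probability zero, the $j$th term of $k$ is $\mathbb 1\{F_j(\theta)>\beta_j\}$ for a uniformly Lipschitz function $F_j$. Since $\beta_j$ has a bounded density, each term satisfies (a), and so does $k$.

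By Step 1 of Appendix A.1, each term has a jump set $J_j\subseteq\{F_j=\beta_j\}$ of locally finite $\mathcal H^{d-1}$ measure. For $l\ne j$, only countably many level sets of $F_j$ can meet $J_l$ in positive measure. Since $\beta_j$ has a density and is independent of $J_l$, we get $\mathcal H^{d-1}(J_j\cap J_l)=0$ almost surely. This proves (b). □
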